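# A short proof of the convergence rate for nonlinear additive functional principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song and Li showed that the covariance operator behind nonlinear additive functional principal component analysis (NAFPCA) is estimated at the rate $\delta_n+n^{-1/2}$ when the curves are recovered at the rate $\delta_n$. We give a short, self-contained proof. It rests on an exact factorization, which expresses the error of the covariance operator through the error of a single sample average. The proof yields an explicit bound in expectation, needs no independence among the recovered curves, and covers vector-valued functional data. The same factorization gives a version under moment conditions and the asymptotic distributions.

*AMS subject classifications:* 46E22, 62H12, 62H25

*Keywords:* Covariance operator, Functional data analysis, Kernel principal component analysis, Reproducing kernel Hilbert space

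## 1. Introduction

Functional data are recorded at finitely many time points, so their analysis usually starts by reconstructing the curves. A method applied to the reconstructions inherits two errors, one from sampling the subjects and one from recovering each curve.

Kernel principal component analysis [9] extracts nonlinear features from the eigenfunctions of a covariance operator on a reproducing kernel Hilbert space (RKHS). Song and Li [10] developed an additive version for functional data, called NAFPCA. Their asymptotic theory culminates in their Theorem 5: for a bounded Lipschitz kernel, a reconstruction error of order $\delta_n$ leads to a covariance error of order $\delta_n+n^{-1/2}$ in the Hilbert–Schmidt norm.

The complication in proving this is the estimated mean, which makes the covariance nonlinear in the empirical distribution. Song and Li introduce the sample covariance of the unobserved curves, expand its difference from the estimator into six terms, and bound four of these separately, the other two following by symmetry. For the sampling error they appeal to the argument of Fukumizu et al. [3, Lemma 5]. Zhang et al. [13, Lemma 2] prove an analogue for distribution-valued data, using the same kind of intermediate operator and the same imported lemma. Another way to handle the mean is to write the covariance as a sum over pairs, as in [12], at the price of dependent summands. Related Lipschitz bounds in terms of couplings appear in [11] for kernel means and in [8] for covariance matrices.

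In this paper, we remove the complication before making any estimate. A covariance needs only one of its two factors to be correctly centered. We can therefore center the left factor at the sample mean and the right factor at the population mean, and obtain one expression that represents both covariances. After this step, there is only one ordinary average to bound.

The algebraic ingredients are classical. Adjoining a constant coordinate is the intercept device of regression, under which a covariance matrix is a Schur complement of a second-moment matrix. A product of deviations from two different means occurs in the familiar form of Welford's variance update [5, Section 4.2.2]. Our contribution is to combine the two into a proof of the rate.

Section 2 fixes the population-level notation, and Section 3 derives the factorization. Section 4.1 completes the proof of the main theorem. Sections 4.2 and 4.3, which that proof does not need, treat moment conditions and asymptotic distributions. Section 5 concludes.

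## 2. Population-level setting

Let $X$ be a random element in a separable Hilbert space $\mathscr H$. Let $\kappa$ be a positive definite kernel on $\mathscr H$ with separable RKHS $\mathfrak M$ and measurable feature map $k(x)=\kappa(\cdot,x)$, so that $\|k(x)\|^2=\kappa(x,x)$. When $E\|k(X)\|^2<\infty$, the mean element and the covariance operator are

$$\mu=E\,k(X),\qquad \Sigma_{XX}=E\{[k(X)-\mu]\otimes[k(X)-\mu]\},$$

where $(f\otimes h)u=f\langle h,u\rangle$. The principal components are determined by the eigenfunctions of $\Sigma_{XX}$.

For vector-valued data $X=(X^1,\ldots,X^p)$, the additive construction of [10] amounts to taking

$$\mathfrak M=\oplus_{i=1}^p\mathfrak M_i,\qquad k(x)=(\kappa_1(\cdot,x^1),\ldots,\kappa_p(\cdot,x^p)).$$

Our arguments involve only the map $k$, so they apply to every $p$.

We write $\|\cdot\|$ for the norm of a vector, and $\|\cdot\|_{\rm OP}$ and $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. Recall that the Hilbert–Schmidt operators form a Hilbert space, and that

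$$\|f\otimes h\|_{\rm HS}=\|f\|\,\|h\|,\qquad \|STU\|_{\rm HS}\le\|S\|_{\rm OP}\|T\|_{\rm HS}\|U\|_{\rm OP}.$$

## 3. Sample-level factorization

Let $X_1,\ldots,X_n$ be independent copies of $X$, and let $\hat X_1,\ldots,\hat X_n$ be their estimates, which are random elements in $\mathscr H$ and may depend on $n$. With $E_n$ denoting the average over the $n$ subjects, the estimators are

$$\hat\mu=E_nk(\hat X),\qquad \hat\Sigma_{XX}=E_n\{[k(\hat X)-\hat\mu]\otimes[k(\hat X)-\hat\mu]\}.$$

Adjoin a constant coordinate to the feature map, and set

$$v(x)=(1,k(x))\in\mathbb R\oplus\mathfrak M,\qquad g(x)=v(x)\otimes v(x),\qquad D_n=E_ng(\hat X)-Eg(X).$$

Centering at $m\in\mathfrak M$ is now a linear operation: the operator $A_m(t,f)=f-tm$ sends $v(x)$ to $k(x)-m$. By the Cauchy–Schwarz inequality, $\|A_m\|_{\rm OP}^2\le1+\|m\|^2$.

**Lemma 1.** *If $E\|k(X)\|^2<\infty$, then*

$$\hat\Sigma_{XX}-\Sigma_{XX}=A_{\hat\mu}\,D_n\,A_\mu^*.\tag{1}$$

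**Proof of Lemma 1.** We have $A_m\,g(x)A_{m'}^*=[k(x)-m]\otimes[k(x)-m']$. If one factor has mean zero, shifting the other by a constant does not change the mean of the product. Hence, for all $m,m'\in\mathfrak M$,

$$A_{\hat\mu}\,[E_ng(\hat X)]\,A_{m'}^*=\hat\Sigma_{XX},\qquad A_m\,[Eg(X)]\,A_\mu^*=\Sigma_{XX}.$$

For each realization of the sample, take $m'=\mu$ and $m=\hat\mu$, and subtract. □

## 4. Asymptotic results

### 4.1. Convergence rate for incompletely observed functional data

Let $\epsilon_n=n^{-1}\sum_{a=1}^nE\|\hat X_a-X_a\|$ be the mean reconstruction error. The next theorem contains Theorem 5 of [10]. That theorem also assumes that the $\hat X_a$ are i.i.d., and asserts only the $O_P$ statement.

**Theorem 1.** *Assume that, for finite constants $C$ and $C_1$,*

1. *(boundedness) $\|k(x)\|^2\le C$ for all $x\in\mathscr H$;*
2. *(Lipschitz) $\|k(x)-k(y)\|\le C_1\|x-y\|$ for all $x,y\in\mathscr H$;*
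3. *(curve estimate) $\epsilon_n=O(\delta_n)$, where $0<\delta_n\to0$.*

*Then, with $B=(1+C)^{1/2}$,*

$$E\|\hat\Sigma_{XX}-\Sigma_{XX}\|_{\rm HS}\le2B^3C_1\epsilon_n+B^4n^{-1/2}.\tag{2}$$

*In particular, $\|\hat\Sigma_{XX}-\Sigma_{XX}\|_{\rm HS}=O_P(\delta_n+n^{-1/2})$.*

For example, the Gaussian kernel $\exp(-\gamma\|x-y\|^2)$ meets the first two conditions with $C=1$ and $C_1=(2\gamma)^{1/2}$.

**Proof of Theorem 1.** Writing $g(x)-g(y)=[v(x)-v(y)]\otimes v(x)+v(y)\otimes[v(x)-v(y)]$ gives

$$\|g(x)-g(y)\|_{\rm HS}\le(\|v(x)\|+\|v(y)\|)\,\|k(x)-k(y)\|.\tag{3}$$

The terms $g(X_a)-Eg(X)$ are independent and centered, so their cross inner products have mean zero, and

$$E\|E_ng(X)-Eg(X)\|_{\rm HS}^2=n^{-1}E\|g(X)-Eg(X)\|_{\rm HS}^2\le n^{-1}E\|v(X)\|^4.\tag{4}$$

Since $\|v\|\le B$, inequalities (3) and (4) and condition 2 yield

$$E\|D_n\|_{\rm HS}\le E\|E_n[g(\hat X)-g(X)]\|_{\rm HS}+E\|E_ng(X)-Eg(X)\|_{\rm HS}\le2BC_1\epsilon_n+B^2n^{-1/2}.$$

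Both $\mu$ and $\hat\mu$ have norm at most $\sqrt C$, so the outer factors in (1) have operator norm at most $B$. This proves (2), and Markov's inequality gives the rate. □

If the $\hat X_a$ are i.i.d., one may instead split $D_n$ at $Eg(\hat X_1)$ and apply (4) to the $\hat X_a$. This gives (2) with $E\|\hat X_1-X_1\|$ in place of $\epsilon_n$. Thus it does not matter whether the hypothesis $E\|\hat X_a-X_a\|=O(\delta_n)$ in [10] is read as uniform in $a$.

### 4.2. Convergence rate under moment conditions

For an unbounded kernel, we need another way to control the factor $A_{\hat\mu}$. Applying $D_n$ to the unit vector $(1,0)$ gives $(0,\hat\mu-\mu)$, so

$$\|A_{\hat\mu}-A_\mu\|_{\rm OP}=\|\hat\mu-\mu\|\le\|D_n\|_{\rm HS}.\tag{5}$$

This leads to the following form of Theorem 6 of [10], whose proof is omitted there.

**Theorem 2.** *Assume that $E\|k(X)\|^4<\infty$ and $\epsilon_n=O(\delta_n)$ with $0<\delta_n\to0$. Assume also that there are $\alpha,\beta>1$ with $\alpha^{-1}+\beta^{-1}=1$, and finite constants $C$ and $C_1$, such that for all $n$ and $a\le n$,*

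1. *$E\|k(X)\|^\alpha\le C$ and $E\|k(\hat X_a)\|^\alpha\le C$;*
2. *$E\|k(\hat X_a)-k(X_a)\|^\beta\le C_1(E\|\hat X_a-X_a\|)^\beta$.*

*Then $\|\hat\Sigma_{XX}-\Sigma_{XX}\|_{\rm HS}=O_P(\delta_n+n^{-1/2})$.*

**Proof of Theorem 2.** By (3), the bound $\|v\|\le1+\|k\|$, and Hölder's inequality,

$$E\|E_n[g(\hat X)-g(X)]\|_{\rm HS}\le2(1+C^{1/\alpha})\,C_1^{1/\beta}\,\epsilon_n.$$

Together with (4), this gives $\|D_n\|_{\rm HS}=O_P(\delta_n+n^{-1/2})$. By (5), $\|A_{\hat\mu}\|_{\rm OP}=O_P(1)$, and the result follows from (1). □

The fourth-moment assumption is automatic when $\alpha\ge4$. It is not listed in Theorem 6 of [10], but it cannot be dropped when $\alpha<4$.

To see this, take $\mathscr H=\mathbb R$, $\kappa(x,y)=1+xy$, $\hat X_a=X_a$ and $\delta_n=n^{-1/2}$. Let $X$ be symmetric with $P(|X|>t)=t^{-r}$ for $t\ge1$, where $\max(\alpha,2)<r<4$. All the other assumptions hold, and

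$$\|\hat\Sigma_{XX}-\Sigma_{XX}\|_{\rm HS}=|E_nX^2-EX^2-(E_nX)^2|,\qquad (E_nX)^2=O_P(n^{-1}).$$

The variable $X^2$ is Pareto with index $r/2\in(1,2)$. Hence $n^{1-2/r}(E_nX^2-EX^2)$ converges in distribution to a nondegenerate stable law [2, Section XVII.5]. Since $1-2/r<1/2$, the error is not $O_P(n^{-1/2})$.

### 4.3. Asymptotic distributions

The factorization also recovers Theorems 2–4 of [10]. Here we use two standard results.

* *Central limit theorem* [4, Section 7.7]. For i.i.d. square-integrable elements $Z_a$ of a separable Hilbert space, $\sqrt n(E_nZ-EZ)$ converges in distribution to a centered Gaussian element with the covariance operator of $Z$.
* *Weyl's inequality* [4, Theorem 4.2.8]. The $j$th largest eigenvalues of two compact nonnegative operators differ by at most the operator norm of their difference.

Let $\Gamma$ be the covariance operator of $[k(X)-\mu]\otimes[k(X)-\mu]$, viewed as a random Hilbert–Schmidt operator. Let $\lambda_j$ and $\hat\lambda_j$ be the $j$th largest eigenvalues of $\Sigma_{XX}$ and $\hat\Sigma_{XX}$, with unit eigenfunctions $\phi_j$ and $\hat\phi_j$ signed so that $\langle\hat\phi_j,\phi_j\rangle\ge0$. When $\lambda_j$ is positive and simple, let $R_j$ be the inverse of $\lambda_jI-\Sigma_{XX}$ on $\phi_j^\perp$, extended by $R_j\phi_j=0$. It is bounded because $\Sigma_{XX}$ is compact.

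**Theorem 3.** *Assume that $E\|k(X)\|^4<\infty$. Assume also that either $\hat X_a=X_a$ for all $a$, or the conditions of Theorem 1 or Theorem 2 hold with $\sqrt n\,\delta_n\to0$. Then*

$$\sqrt n(\hat\mu-\mu)\xrightarrow{\mathscr D}N(0,\Sigma_{XX}),\qquad\sqrt n(\hat\Sigma_{XX}-\Sigma_{XX})\xrightarrow{\mathscr D}F\sim N(0,\Gamma).$$

*If $\lambda_j$ is positive and simple, then also*

$$\sqrt n(\hat\lambda_j-\lambda_j)\xrightarrow{\mathscr D}\langle F\phi_j,\phi_j\rangle,\qquad\sqrt n(\hat\phi_j-\phi_j)\xrightarrow{\mathscr D}R_jF\phi_j.$$

Limits of the second kind go back to [1], and the perturbation argument we use for them is standard; compare [6]. General background is given in [7].

**Proof of Theorem 3.** In each case $E_n[g(\hat X)-g(X)]=o_P(n^{-1/2})$. Thus $\sqrt nD_n$ converges in distribution to a centered Gaussian element $G$ with the covariance operator of $g(X)$. Evaluating at $(1,0)$ gives the limit for $\hat\mu$. By (1), (5) and Slutsky's theorem, $\sqrt n(\hat\Sigma_{XX}-\Sigma_{XX})$ converges in distribution to $F=A_\mu GA_\mu^*$. Its covariance operator is that of $A_\mu g(X)A_\mu^*$, namely $\Gamma$.

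Now put $\Delta=\hat\Sigma_{XX}-\Sigma_{XX}$ and $c=\langle\hat\phi_j,\phi_j\rangle\in[0,1]$. The eigenvalue equation for $\hat\Sigma_{XX}$ reads

$$(\lambda_jI-\Sigma_{XX})\hat\phi_j=\Delta\hat\phi_j-(\hat\lambda_j-\lambda_j)\hat\phi_j.\tag{6}$$

By Weyl's inequality, the right-hand side is $O_P(n^{-1/2})$. Applying $R_j$ shows that $\hat\phi_j-c\phi_j=O_P(n^{-1/2})$, and so

$$0\le1-c\le1-c^2=\|\hat\phi_j-c\phi_j\|^2=O_P(n^{-1}).$$

Hence $\hat\phi_j-\phi_j=O_P(n^{-1/2})$, and replacing $\hat\phi_j$ by $\phi_j$ on the right of (6) costs $O_P(n^{-1})$. After this replacement, taking the inner product with $\phi_j$ and applying $R_j$ give, respectively,

$$\hat\lambda_j-\lambda_j=\langle\Delta\phi_j,\phi_j\rangle+O_P(n^{-1}),\qquad\hat\phi_j-\phi_j=R_j\Delta\phi_j+O_P(n^{-1}).$$

Both leading terms are continuous linear functions of $\Delta$, which proves the last two limits. □

These limits are centered Gaussian. The variance formulas in Theorem 4 of [10] follow by expanding in an orthonormal eigenbasis $\{\phi_\ell\}$ of $\Sigma_{XX}$. Indeed, $R_j\phi_\ell=(\lambda_j-\lambda_\ell)^{-1}\phi_\ell$ for $\ell\ne j$, and

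$$E[\langle F\phi_j,\phi_\ell\rangle\langle F\phi_j,\phi_s\rangle]=\langle\Gamma(\phi_\ell\otimes\phi_j),\phi_s\otimes\phi_j\rangle_{\rm HS}.$$

## 5. Conclusion

Centering the two factors of a covariance at different means gives the identity $\hat\Sigma_{XX}-\Sigma_{XX}=A_{\hat\mu}D_nA_\mu^*$, which has no remainder. The rate theorem of Song and Li then follows from one Lipschitz estimate and the variance formula for one average. The six-term expansion, the separate estimates involving the sample mean, and the imported convergence lemma are no longer needed. Since only the true curves are required to be independent, the result also covers reconstruction methods that pool information across subjects, provided their mean error is $O(\delta_n)$.
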